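# Ranked rivals in non-convex scenario optimization: guarantees beyond the size of the support set

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The theory of non-convex scenario optimization bounds the violation probability of a solution through the number of scenarios needed to reproduce it. For $N$ independent and identically distributed scenarios, we prove a more general bound that does not require reproduction. Decisions are ranked by a rule fixed in advance, for instance by cost. A solution is then judged by the number of held-out scenarios violated by the decisions that rank at least as well on a subsample. The result contains the Campi–Garatti–Ramponi bound for arbitrary algorithms and the Garatti–Campi bound for consistent ones. On a simple non-convex program it is within a constant factor of the true violation, while every general bound based on the support size alone is larger by a factor of order at least $\sqrt N/\ln^2N$. Moreover, consider any distribution-free certificate that respects the ranking and is not worsened by repeated scenarios. Up to a constant factor and an explicit remainder, the new bound matches any level that this certificate attains on enough subsamples of size at most $N/2$. Evaluating the bound may be computationally demanding.**

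## I. INTRODUCTION

In [8], Campi, Garatti and Ramponi extended scenario optimization to non-convex programs, motivated by the identification of Interval Predictor Models (IPMs), [6]. Suppose that an arbitrary algorithm returns a solution satisfying $N$ sampled constraints, and that $k<N$ of them, a *support set*, lead the algorithm to the same solution. Theorem 1 of [8] states that, with confidence $1-\beta$, the violation probability is at most

$$\varepsilon(k)=1-\left(\frac{\beta}{N\binom Nk}\right)^{1/(N-k)}. \tag{1}$$

This bound is of order $k\ln(N/k)/N$, like the sample compression bound of [12]. It was generalized in [9].

Later work removed the logarithm for *consistent*, or stable, algorithms, whose solution does not change when satisfied constraints are added, [4], [7], [13]. An algorithm can also be modified so that it becomes stable, [18]. This theory is now essentially complete as far as the support size is concerned. The bound of [7] is tight, [19], its rate is refined in [14], and the exact worst case for globally solved programs is found in [5].

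Two limitations remain. First, all these bounds are worst-case over the problems that share a value of $k$, and none can fall much below $k/N$. In a non-convex program, however, many scenarios may be needed only to exclude, one at a time, better decisions that are almost feasible. Second, the solution has to be reproduced from a subsample, which an inexact solver may never do.

This paper addresses both limitations. If the solution has a large violation probability, then so does the best-ranked decision among those with a large violation probability. The latter is determined by a subsample, so the remaining scenarios are likely to expose it. Hence a solution is reliable when none of its rivals is exposed. Theorem 1 turns this observation into a bound. Theorem 2 shows that the bound competes, on each individual sample, with a wide class of other certificates applied to subsamples.

Several ingredients have precedents. Maximizing a discrepancy between two parts of a sample goes back at least to [3]. Attending only to the first true hypothesis in an ordered list is the principle of fixed-sequence testing, used for risk control in [2]. Arguments over many subsamples underlie [4] and [19], and the function $g$ below is a calibrator in the sense of [20]. Weighting competitors by their observed errors recalls the shell bounds of [16]. Testing a certificate on the empirical distribution is an idea used in [11] to compare learning algorithms. Our contribution is the ranked bound, its relation to support sets, and its optimality property.

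Our scope is statistical, and we do not provide an efficient general method to evaluate the bound. The results are stated in Section II and proved in Section III. Section IV applies them to IPMs and compares them with bounds based on the support size.

## II. NON-CONVEX SCENARIO OPTIMIZATION WITH RANKED DECISIONS

Let $\delta^{(1)},\dots,\delta^{(N)}$ be independent scenarios with common distribution $\mathsf P$ on $\Delta$. Each $\delta\in\Delta$ defines a subset $\mathcal X_\delta$ of a decision set $\mathcal X$, and we consider the program

$$\min_{x\in\mathcal X}f(x)\quad\text{subject to } x\in\mathcal X_{\delta^{(i)}},\ i=1,\dots,N. \tag{2}$$

Nothing is assumed to be convex. All events and functions of the sample that appear below are assumed measurable, and $0\cdot\infty=0$.

Write $[N]=\{1,\dots,N\}$, and let $\delta_T$ be the sub-list indexed by $T\subseteq[N]$. The violation probability of $x$ and its set of violated scenarios are

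$$\mathsf V(x)=\mathsf P\{\delta: x\notin\mathcal X_\delta\},\qquad Z(x)=\{i: x\notin\mathcal X_{\delta^{(i)}}\}.$$

The binomial distribution function is $B(w;n,v)=\sum_{j\le w}\binom nj v^j(1-v)^{n-j}$.

The next assumption is needed only where an algorithm is mentioned.

**Assumption 1:** The algorithm $\mathcal A$ is defined on all finite lists of scenarios, is invariant under permutations, and returns a point satisfying the constraints in the list. ■

We write $x_N^*=\mathcal A(\delta_{[N]})$, and call $I$ a *support set* if $\mathcal A(\delta_I)=x_N^*$.

**Definition 1:** A *ranking* is a function $\rho$, fixed before sampling, that assigns a value in $\mathbb R\cup\{+\infty\}$ to each decision and each finite list of scenarios. A decision $x'$ is a *rival* of $x$ on $T$ if

$$\rho(x';\delta_T)\le\rho(x;\delta_T)<\infty.$$

The *exposure* of $x$ on $T$ is

$$W(x,T)=\max\{|Z(x')\setminus T| : x'\text{ is a rival of }x\text{ on }T\},$$

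with $W(x,T)=\infty$ if $\rho(x;\delta_T)=\infty$. The ranking *respects feasibility* if $\rho(x;\delta_T)=\infty$ whenever $x$ violates a scenario in $\delta_T$. ■

Two rankings that respect feasibility will be used repeatedly. For $x$ feasible for $\delta_T$, they are defined as follows.

- The *cost ranking* is $\rho(x;\delta_T)=f(x)$.
- The *support ranking* is $\rho(x;\delta_T)=\min\{|J|:J\subseteq T,\ \mathcal A(\delta_J)=x\}$, with $\min\varnothing=\infty$.

The main result is the following.

**Theorem 1:** Let $\beta\in(0,1)$ and let $\rho$ be a ranking. Fix a probability $\mu$ on the proper subsets of $[N]$, weights $\pi_0,\pi_1,\ldots\ge0$ with sum at most one, and a nonincreasing function $g:[0,1]\to[0,\infty]$. Suppose that either

(a) $\int_0^1g(p)\,dp\le1$, or

(b) $g(p)=1/p$, and $\rho$ takes only the values $0$ and $+\infty$.

Define

$$G(x,v)=\sum_{T}\mu(T)\sum_{w\ge W(x,T)}\pi_w\,g\big(B(w;N-|T|,v)\big),$$

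$$\hat\varepsilon(x)=\sup\{v\in[0,1]:G(x,v)\le1/\beta\}.$$

Then, for every $\mathsf P$,

$$\mathsf P^N\{\exists x\in\mathcal X:\ \mathsf V(x)>\hat\varepsilon(x)\}\le\beta. \tag{3}$$

■

Since (3) holds for all $x$ at once, it covers the output of any solver. Unless stated otherwise, we use the following choice, which satisfies (a):

$$\mu(T)=\frac1{N\binom N{|T|}},\qquad \pi_w=\frac1{(w+1)(w+2)},\qquad g(p)=\frac{2}{p\,(2-\ln p)^2}. \tag{4}$$

**Remark 1 (earlier bounds):** Give rank $0$ to $\mathcal A(\delta_T)$ and rank $+\infty$ to all other decisions. Use case (b) with $\pi_0=1$ and $\mu$ as in (4). A support set $I$ of size $k<N$ has $W(x_N^*,I)=0$, so

$$G(x_N^*,v)\ge\frac{(1-v)^{-(N-k)}}{N\binom Nk}.$$

This gives $\hat\varepsilon(x_N^*)\le\varepsilon(k)$, which is Theorem 1 of [8]. Other distributions of $|T|$ give the extension in [9].

If $\mathcal A$ is consistent, every $T\supseteq I$ is a support set, and

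$$G(x_N^*,v)\ge\frac1N\sum_{m=k}^{N-1}\frac{\binom mk}{\binom Nk}(1-v)^{-(N-m)}.$$

Equating the right-hand side to $1/\beta$ gives the bound of [13].

With another ranking, $\hat\varepsilon$ need not be smaller than these bounds on every sample. One can always take the minimum of two bounds, each computed with $\beta/2$. ■

**Remark 2 (evaluation):** Inequality (3) remains true if $W$ is replaced by an upper bound, obtained for instance from a relaxation. By conditioning, it also remains true if $\mu$ is supported on a few subsets drawn independently of the data. ■

The new cases of Theorem 1 are those in which $x$ has rivals other than itself. They lead to a weaker notion of support set.

**Definition 2:** A set $I\subseteq[N]$ is a *$w$-support set* for $x$ if $W(x,T)\le w$ for every proper subset $T$ of $[N]$ that contains $I$. ■

For the cost ranking and a feasible $x$, the following condition suffices: every decision that is feasible for $\delta_I$ and costs no more than $x$ violates at most $w$ scenarios. Thus $I$ need not exclude all the better decisions, but only those that are heavily violated. No algorithm has to return $x$ from $\delta_I$.

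**Corollary 1:** For every $\xi>0$ there is a constant $C_\xi$, depending only on $\xi$, such that whenever $x$ has a $w$-support set of size $k$,

$$\hat\varepsilon(x)\le\frac{(1+\xi)k+C_\xi\big(w+1+\ln(1/\beta)\big)}{N}.$$

■

Section IV shows that the leading term $k/N$ cannot be reduced. Heavily violated rivals can also be tolerated, provided that there are not too many of them.

**Corollary 2:** Let $\rho$ respect feasibility, and let $x$ have finite rank on every $T\supseteq I$, where $|I|\le k$. Let $\mathcal Z$ be the family of the sets $Z(x')$, where $x'$ is a rival of $x$ on some $T\supseteq I$. If the integer $w\ge0$ satisfies

$$\sum_{Z\in\mathcal Z,\ |Z|>w}(4/5)^{|Z|}\le\frac16, \tag{5}$$

then

$$\hat\varepsilon(x)\le\frac{17k+14w+10\ln(1/\beta)+70}{N}.$$

■

With the support ranking, Corollary 2 applies to $x_N^*$ for any algorithm satisfying Assumption 1 and any support set of size $k\ge1$. Every member of $\mathcal Z$ has the form $Z(\mathcal A(\delta_J))$ with $|J|\le k$. So (5) can be verified by running $\mathcal A$ on subsamples of size at most $k$.

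The value $w=\lceil5\ln(6(eN/k)^k)\rceil$ always satisfies (5), and it recovers the order of (1). Whenever (5) holds with $w=O(k)$, the logarithm disappears, without any consistency assumption. The constants in the corollaries are not optimized.

We now ask whether some other certificate could do much better on a particular problem.

**Definition 3:** Let $\eta$ assign a number in $[0,1]$ to each decision and each finite list of scenarios. We call $\eta$ a *regular certificate of level $\gamma$* for $\rho$ if the following conditions hold.

1. For every finitely supported distribution $\mathsf Q$ on $\Delta$ and every $n\ge0$, the probability that some $x$ has $\mathsf Q$-violation probability above $\eta(x;\delta^{(1)},\dots,\delta^{(n)})$ is at most $\gamma$ under $\mathsf Q^n$.
2. On any list, $\rho(x')\le\rho(x)<\infty$ implies $\eta(x')\le\eta(x)$.
3. Reordering the list or repeating some of its entries does not increase $\eta$. ■

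A regular certificate may be tailored to the program and may use the data in any way compatible with these conditions. Bounds of Vapnik–Chervonenkis type, such as those in [1], are regular for every ranking that respects feasibility, provided that they are nonincreasing in $n$. Any $\eta$ satisfying conditions 1 and 3 is regular for the ranking $\rho=\eta$.

For an integer $w\ge0$ and $q\in(0,1]$, put

$$\Phi(w,q)=w+\sqrt{2w\ell}+2\ell,\qquad \ell=2\ln\frac{3(w+1)(w+2)}{q\beta}.$$

**Theorem 2:** Let $\eta$ be a regular certificate of level $\gamma$ for $\rho$. For any sample, any $x$, any $\alpha\in[0,1]$ and any $\theta\in(0,1)$, let

$$p=\mu\{T:\ |T|\le\theta N,\ \rho(x;\delta_T)<\infty,\ \eta(x;\delta_T)\le\alpha\}.$$

If $p>2\gamma$, then

$$\hat\varepsilon(x)\le\frac{\Phi(\lfloor N\alpha\rfloor,\,p-2\gamma)}{(1-\theta)N}.$$

■

For example, take $\theta=1/2$. If $\beta$ is fixed, $p-2\gamma$ stays bounded away from zero and $N\alpha\to\infty$, then $\hat\varepsilon(x)\le(2+o(1))\alpha$. The statement is deterministic, and $\hat\varepsilon$ is computed without knowledge of $\eta$. We make no claim about certificates that are not regular, or about the value of $\eta$ on the full sample.

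In the setting of [8], Theorem 2 shows that $\hat\varepsilon$ adapts to the algorithm at hand.

**Corollary 3:** Let $\mathcal A$ satisfy Assumption 1. Let $E(n,k,\gamma)\in[0,1]$ be nonincreasing in $n$ and valid for this particular algorithm, in the following sense. For every distribution and all $n,k,\gamma$, with probability at least $1-\gamma$, every $\mathcal A(\delta_J)$ with $|J|\le k$ that satisfies all $n$ scenarios has violation probability at most $E(n,k,\gamma)$.

Then, with the support ranking, on every sample with a support set of size $k$,

$$\hat\varepsilon(x_N^*)\le14\,E\big(\lceil N/4\rceil,k,8^{-k}/20\big)+\frac{21k+10\ln(1/\beta)+45}{N}.$$

■

## III. PROOF OF THE MAIN RESULTS

### A. Proof of Theorem 1

Fix a proper subset $T$ and an integer $w\ge0$, and put $n=N-|T|$. Define

$$U=\sup\{\mathsf V(x):W(x,T)\le w\},\qquad H_{T,w}=g\big(B(w;n,U)\big),$$

with $U=H_{T,w}=0$ if no $x$ has $W(x,T)\le w$. We show that $\mathbb E[H_{T,w}]\le1$.

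If $w\ge n$, then $B=1$ and $H_{T,w}\le g(1)\le1$. So let $w<n$, and condition on $\delta_T$. The ranks on $T$ are then fixed, and $|Z(x')\setminus T|$ is binomial with parameters $n$ and $\mathsf V(x')$ for each fixed $x'$. All probabilities in the two cases below are conditional on $\delta_T$.

*Case (a).* We claim that

$$\Pr\{U>v\}\le B(w;n,v),\qquad v\in[0,1]. \tag{6}$$

Let $\mathcal Y$ be the set of decisions with finite rank on $T$ and violation probability above $v$. This set depends only on $\delta_T$ and $\mathsf P$. If it is empty, then $U\le v$.

Otherwise, choose $x_1,x_2,\ldots\in\mathcal Y$ as follows. If the infimum of the rank over $\mathcal Y$ is attained, let all the $x_j$ equal one minimizer. If not, take a minimizing sequence. In both cases, for each $x\in\mathcal Y$, the point $x_j$ is a rival of $x$ for all large $j$.

If $U>v$, some $x\in\mathcal Y$ has $W(x,T)\le w$. Therefore $|Z(x_j)\setminus T|\le w$ for all large $j$. By Fatou's lemma,

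$$\Pr\{U>v\}\le\liminf_j\Pr\{|Z(x_j)\setminus T|\le w\}=\liminf_jB\big(w;n,\mathsf V(x_j)\big)\le B(w;n,v),$$

which proves (6).

The function $B(w;n,\cdot)$ decreases continuously and strictly from $1$ to $0$. Hence (6) gives $\Pr\{B(w;n,U)<p\}\le p$ for every $p\in(0,1]$. Thus $B(w;n,U)$ is stochastically no smaller than a uniform variable. Since $g$ is nonincreasing, $\mathbb E[H_{T,w}\mid\delta_T]\le\int_0^1g\le1$.

*Case (b).* If no decision has rank $0$, then $H_{T,w}=0$. Otherwise, let $R$ be the supremum of $\mathsf V$ over the decisions of rank $0$. This number is fixed by $\delta_T$.

All decisions of rank $0$ have the same exposure. On the event that this exposure is at most $w$, we have $U=R$, and off this event $H_{T,w}=0$. The event implies $|Z(x')\setminus T|\le w$ for each $x'$ of rank $0$. Its probability is therefore at most

$$\inf_{x'}B\big(w;n,\mathsf V(x')\big)=B(w;n,R).$$

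As $g(p)=1/p$, we again obtain $\mathbb E[H_{T,w}\mid\delta_T]\le1$.

*Conclusion.* If $W(x,T)\le w$, then $\mathsf V(x)\le U$, and so $g(B(w;n,\mathsf V(x)))\le H_{T,w}$. Consequently, for all $x$,

$$G(x,\mathsf V(x))\le H:=\sum_T\mu(T)\sum_{w\ge0}\pi_wH_{T,w},\qquad\mathbb E[H]\le1.$$

If $\mathsf V(x)>\hat\varepsilon(x)$ for some $x$, then $H\ge G(x,\mathsf V(x))>1/\beta$. Markov's inequality gives (3). ■

### B. Two preliminary facts

From now on we use (4). With $z=-\ln p$, we have $g(p)=2e^z/(2+z)^2$. This shows that $g$ is nonincreasing in $p$ and has integral one. Minimizing $2e^{z/2}/(2+z)^2$, whose smallest value is $e/8$, shows that $g(p)\ge p^{-1/2}/3$.

Let $\Pr_t$ be the law of a random subset that contains each index independently with probability $t$. By the beta integral, every family $\mathcal T$ of proper subsets satisfies

$$\mu(\mathcal T)=\frac{N+1}{N}\int_0^1{\Pr}_t(\mathcal T)\,dt. \tag{7}$$

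**Lemma 1:** Let $\theta\in(0,1)$. Suppose that $\mu(\mathcal T)\ge q>0$, and that every $T\in\mathcal T$ has $|T|\le\theta N$ and $W(x,T)\le w$. Then

$$\hat\varepsilon(x)\le\frac{\Phi(w,q)}{(1-\theta)N}.$$

For $\theta=1/2$, this implies

$$\hat\varepsilon(x)\le\frac{14w+10\ln\frac1{q\beta}+21}{N}. \tag{8}$$

*Proof:* Let $v\le1$ exceed the first bound. For $T\in\mathcal T$, put $n=N-|T|$ and $\lambda=nv$. Then

$$\lambda>\Phi(w,q)\ge w+\ell+\sqrt{\ell^2+2w\ell}.$$

The last expression is the larger root of $(\lambda-w)^2=2\lambda\ell$. Chernoff's bound therefore gives

$$B(w;n,v)\le e^{-(\lambda-w)^2/(2\lambda)}<e^{-\ell}.$$

Hence $G(x,v)>q\pi_we^{\ell/2}/3=1/\beta$, which proves the first bound. For (8), use $\sqrt{2w\ell}\le w+\ell/2$ and $\ln((w+1)(w+2))\le w+1$. ■

### C. Proof of Theorem 2

Fix the sample, and let $\mathsf Q$ be its empirical distribution. The $\mathsf Q$-violation probability of $x'$ is $|Z(x')|/N$. Let $\mathcal N$ be the family of proper subsets $T$ such that

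$$|Z(x')|>N\eta(x';\delta_T)\quad\text{for some }x'.$$

We first show that $\mu(\mathcal N)\le2\gamma$.

For $t\in(0,1)$, draw a Poisson number $n$ with mean $-N\ln(1-t)$. Then draw $n$ indices independently and uniformly from $[N]$. The multiplicities of the indices are independent Poisson variables, so the set $D$ of indices drawn has law $\Pr_t$.

Given $n$, the corresponding list $\delta'$ has law $\mathsf Q^n$. It is obtained from $\delta_D$ by repeating entries and reordering. By condition 3, $\eta(x';\delta')\le\eta(x';\delta_D)$ for all $x'$. So $D\in\mathcal N$ implies that $\eta$ fails on $\delta'$. Condition 1 yields $\Pr_t(\mathcal N)\le\gamma$, and (7) gives $\mu(\mathcal N)\le2\gamma$.

Now let $T\notin\mathcal N$ be one of the sets counted in $p$. By condition 2, every rival $x'$ of $x$ on $T$ satisfies

$$|Z(x')|\le N\eta(x';\delta_T)\le N\eta(x;\delta_T)\le N\alpha.$$

Thus $W(x,T)\le\lfloor N\alpha\rfloor$ on a family of $\mu$-measure at least $p-2\gamma$. Lemma 1 completes the proof. ■

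### D. Proofs of the corollaries

*Corollary 1.* Choose $\tau\in(0,1/4]$ with $(1-2\tau)^{-2}\le1+\xi$. We may assume $N\ge2/\tau$, since otherwise the bound exceeds one for large $C_\xi$. Put

$$\kappa=\frac{k}{(1-2\tau)N},\qquad v'=(1-2\tau)v,$$

and consider $v\le1$ with $v'>\kappa$.

There are at least $\tau N/2$ integers $n$ in $[\tau N,2\tau N]$. For each of them, the sets $T\supseteq I$ with $N-|T|=n$ have total $\mu$-measure

$$\frac1N\prod_{i=0}^{n-1}\Big(1-\frac k{N-i}\Big)\ge\frac{(1-\kappa)^n}N.$$

There is $c\in(0,1)$, depending only on $\tau$, such that $g(p)\ge c\,p^{-(1-\tau)}$. Markov's inequality gives $B(w;n,v)\le\tau^{-w}(1-(1-\tau)v)^n$. Bernoulli's inequality gives $(1-(1-\tau)v)^{1-\tau}\le1-v'$. Together, these yield

$$g\big(B(w;n,v)\big)\ge c\,\tau^w(1-v')^{-n}.$$

Since $(1-\kappa)/(1-v')\ge1+v'-\kappa\ge e^{(v'-\kappa)/2}$, we obtain

$$G(x,v)\ge\tfrac12\,c\,\pi_w\tau^{w+1}e^{\tau N(v'-\kappa)/2}.$$

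This exceeds $1/\beta$ as soon as

$$N(v'-\kappa)>\frac2\tau\ln\frac2{c\,\pi_w\tau^{w+1}\beta}.$$

The right-hand side is at most a constant depending on $\tau$ times $w+1+\ln(1/\beta)$. Solving for $v$ gives the result. ■

*Corollary 2.* The bound exceeds one if $k>N/12$, so assume $k\le N/12$. For $t\in[1/5,1/4]$, we have $\Pr_t\{T\supseteq I\}\ge5^{-k}$. Condition on this event.

The mean of $|T|$ is at most $N/3$, so $|T|>N/2$ has probability at most $2/3$. If $W(x,T)>w$, then $T$ is disjoint from some $Z\in\mathcal Z$ with $|Z|>w$, because rivals are feasible for $\delta_T$. Each such $Z$ is avoided with probability at most $(4/5)^{|Z|}$. By (5), $W(x,T)>w$ has probability at most $1/6$.

Thus, with conditional probability at least $1/6$, both $|T|\le N/2$ and $W(x,T)\le w$ hold. By (7), these sets have $\mu$-measure at least $q=5^{-k}/120$. Substitute this value in (8). ■

*Corollary 3.* The bound is trivial unless $N\ge45$ and $k\le N/8$. Put $\gamma=8^{-k}/20$. On a list of length $n$, let $\eta(x)=E(n,k,\gamma)$ if the support rank of $x$ is at most $k$, and let $\eta(x)=1$ otherwise.

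Conditions 1 and 2 of Definition 3 are immediate. Condition 3 holds because repeating and reordering scenarios increases neither the support rank nor $E$.

Let $I$ be the support set and $\alpha=E(\lceil N/4\rceil,k,\gamma)$. Every $T\supseteq I$ with $N/4\le|T|\le N/2$ is counted in $p$ for $x=x_N^*$ and $\theta=1/2$. There are at least $N/5$ such sizes $m$, and

$$\binom mk\Big/\binom Nk\ge\Big(\frac{m-k}N\Big)^k\ge8^{-k}.$$

Hence $p\ge8^{-k}/5$ and $p-2\gamma\ge8^{-k}/10$. Apply Theorem 2, estimating $\Phi$ as in (8). ■

## IV. EXAMPLES

### A. Interval predictors found by local optimization

Given observations $(u(i),y(i))$, consider the identification program of [8],

$$\min_{\vartheta,\,h\ge0}h\quad\text{subject to }|y(i)-c(u(i);\vartheta)|\le h,\quad i=1,\dots,N.$$

The central line $c$ is continuous in $\vartheta$, and may be, for instance, a neural network. Give $(\vartheta,h)$ rank $h$ on $T$ if it is a strict local minimizer of the program restricted to $T$. Otherwise give it rank $+\infty$.

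Let $x$ be a strict local minimizer of the full program. Let $\mathcal Y$ collect the strict local minimizers of all the restricted programs, including the full one, whose width is at most that of $x$. Suppose that, for the observed data:

- each member of $\mathcal Y$ has at most $d\ge1$ of the $N$ constraints active;
- each restricted program has at most $L$ strict local minimizers in $\mathcal Y$.

We show that, for an absolute constant $C$,

$$\hat\varepsilon(x)\le C\,\frac{d+\ln L+\ln(1/\beta)}N. \tag{9}$$

Strict local minimality is preserved when inactive constraints are removed or satisfied constraints are added. Hence $x'\in\mathcal Y$ is a strict local minimizer on every $T$ that contains its active indices and avoids $Z(x')$. Following Clarkson and Shor [10], we count these minimizers in expectation under $\Pr_{1/10}$:

$$\sum_{x'\in\mathcal Y}10^{-d}(9/10)^{|Z(x')|}\le L.$$

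Take for $I$ the active indices of $x$. The sum in (5) is at most $(8/9)^w10^dL$, which is at most $1/6$ for $w=\lceil9\ln(6\cdot10^dL)\rceil$. Corollary 2 gives (9).

If $d$ and $L$ stay bounded as $N$ grows, (9) is $O(1/N)$, whereas (1) is at least of order $\ln N/N$. The solver need not reproduce $x$ from any subsample. A logarithmic dependence on the number of alternatives is known for programs that split in advance into finitely many convex ones, [17]. Here no such decomposition is required, and $d$ and $L$ may depend on the data.

### B. Selecting a free cell

We first record a limit on any bound that depends only on $N$ and the size $s$ of a smallest support set. Let the scenarios be uniform on $[0,1]$, and consider the program

$$\min t\quad\text{over }t\in[0,1],\ 0\le z_1\le\dots\le z_{s-1}\le1,$$

subject to "$\delta^{(i)}\le t$ or $\delta^{(i)}\in\{z_1,\dots,z_{s-1}\}$" for all $i$.

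Almost surely, the optimal $t$ is the $s$-th largest scenario. The $s$ largest scenarios form a smallest support set, which is also a $0$-support set for the cost ranking. Moreover, $\mathsf P^N\{\mathsf V>v\}=B(s-1;N,v)$.

A binomial distribution with integer mean has that mean as a median, [15]. So this probability is at least $1/2$ for $v\le(s-1)/N$. For $\beta<1/2$, every bound in terms of $N$ and $s$ that is valid for all globally solved programs is therefore at least $(s-1)/N$. This applies to the bounds in [5], [8], [9] and [13]. It also shows that the leading term in Corollary 1 cannot be reduced.

Now let the scenarios be uniform on $[0,1)$, and consider

$$\min_{x\in\{1,\dots,M+1\}}x\quad\text{subject to }\delta^{(i)}\notin\Big[\frac{x-1}M,\frac xM\Big),\quad i=1,\dots,N.$$

The global solution $x_N^*$ is the first cell that contains no scenario. Put $a=N/M$, fix $\beta<1/2$, and let $N\to\infty$ with $a\to\infty$ and $a\le\frac12\ln N$. For large $N$, we have $K=\lceil ae^a\rceil\le M$, and each of the first $M$ cells is empty with probability between $e^{-a}/2$ and $e^{-a}$.

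The following three statements hold with probability tending to one.

1. $x_N^*>e^a/a$. By the union bound, this fails with probability at most $1/a$.
2. $x_N^*\le K$. The number of empty cells among the first $K$ has mean at least $a/2$. Its variance is at most its mean, because $(1-2/M)^N\le(1-1/M)^{2N}$. By Chebyshev's inequality, the statement fails with probability at most $2/a$.
3. None of the first $K$ cells contains more than $4a$ scenarios. By Chernoff's bound, this fails with probability at most $Ke^{-a}(e/4)^{4a}\le Ke^{-2a}$.

On these events, the empty set is a $\lfloor4a\rfloor$-support set for $x_N^*$ under the cost ranking. Lemma 1 with $\theta=q=1/2$ gives

$$\hat\varepsilon(x_N^*)\le(8+o(1))\frac aN=(8+o(1))\,\mathsf V(x_N^*).$$

The same bound holds for an inexact solver that returns any empty cell among the first $K$.

An ordinary support set, instead, must contain a scenario from each cell preceding $x_N^*$. Every general bound based on its size is thus at least $(e^a/a-2)/N$. For $M=\lceil2N/\ln N\rceil$, this exceeds $\hat\varepsilon(x_N^*)$ by a factor of order at least $\sqrt N/\ln^2N$. A weighted union bound designed for this finite problem could also attain the correct order, but Theorem 1 attains it with the general choice (4).

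As a numerical illustration, take $N=10^6$, $M=10^5$ and $\beta=10^{-6}$. Suppose that the first empty cell is number $20000$, and that no earlier cell holds more than $30$ scenarios. Every general bound based on the support size is then at least $0.0199$, while Lemma 1 gives $\hat\varepsilon(x_N^*)\le0.00035$.
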